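# Monotone multilevel Schwarz methods for M-matrices: a characterization, linear-cost cycles and a lower bound

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $A$ be a nonsingular M-matrix of order $n$ with nonnegative row sums, whose nonzero entries join neighboring points of a doubling metric space. We show that $A$ has a local, uniformly contractive multilevel method with only nonnegative coefficients if and only if, at every scale, some local two-level method with coefficients of arbitrary sign contracts uniformly in the maximum norm. In that case $Ax=b$ is equivalent to an M-matrix system with $O(n)$ nonzeros, on which every multiplicative Schwarz method with exact local solves has convergence factor at most $1/2$. Moreover, $A$ then has a weak regular splitting with $\|T\|_\infty\le 1/4$. Each step costs $O(n)$ subtraction-free operations, after $O(n\log n)$ such operations on $b$; the setup is not counted. These results apply to uniformly elliptic nearest-neighbor difference operators with rough coefficients, in divergence or nondivergence form. For certain expander graphs, methods of this kind, local or not, must lose a power of $n$.

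*Mathematics Subject Classification:* 65F10, 65N55, 60J10

## 1. Introduction

Let $A$ be a sparse nonsingular M-matrix of order $n$, not necessarily symmetric. Benzi, Frommer, Nabben and Szyld [4] analyzed multiplicative Schwarz methods for
$$Ax=b \tag{1}$$
through the splittings that they induce; see [11] for the additive case. The iteration matrix $T$ is nonnegative. This gives convergence in weighted maximum norms, and comparison theorems, without any variational structure.

It does not give a rate independent of $n$. The coarse correction in [4, Sect. 7] is a solve on one more subset of the variables. This restriction is forced, since a Galerkin correction with a nonnegative prolongation destroys nonnegativity unless its range is a coordinate subspace (Proposition 2.1). We therefore ask whether the theory of nonnegative iteration matrices can reach the efficiency of multigrid, and for which matrices.

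Our approach is to adjoin coarse unknowns that are *averages* of the solution, and coarse equations that are *nonnegative combinations* of the given equations. Thus we look for matrices with
$$(I-H)\Phi=CA,\qquad \Phi,\,H,\,C\ge O, \tag{2}$$
where $\Phi$ contains the identity as a block. If $x$ solves (1), then $z=\Phi x$ solves $z=Hz+Cb$ exactly. We call this a *monotone extension* of $A$.

Suppose that $A$ has nonnegative row sums and is local with respect to a doubling metric. Our hypothesis is an *approximation property*: the harmonic extension from the boundary of a ball to a smaller concentric ball lies within $1/2$, in the maximum norm, of a matrix of bounded rank. It imposes no sign condition on the approximant. We prove the following.

- The approximation property yields a monotone extension in which $I-H$ is an M-matrix with $O(n)$ nonzeros and $\rho(H)\le1/2$ (Theorem 4.1). The resulting cycle for (1) has $T\ge O$ and $\|T\|_\infty\le1/4$. It costs $O(n)$ operations once $Cb$ has been formed, and forming $Cb$ costs $O(n\log n)$ (Theorem 4.3).
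- The property is also necessary for a local, uniformly contractive extension. It is necessary even for uniform maximum norm contraction of local two-level methods with arbitrary signs (Theorem 5.1).
- It holds for uniformly elliptic nearest-neighbor difference operators in divergence or nondivergence form, on any finite subset of $\mathbb Z^d$ and with any nonnegative potential (Theorem 6.1).
- Some hypothesis is needed even if locality is abandoned. For certain expander graphs, every monotone extension has either size $n^{1+\Omega(1)}$ or needs $n^{\Omega(1)}$ sweeps to halve the error (Theorem 7.1).

Operation counts refer to real arithmetic and to the application of given matrices. Our construction is finite and explicit, but we do not claim that it can be carried out in linear time.

The closest earlier results are these. Mense and Nabben [20] obtained weak regular splittings for algebraic multilevel methods, without a uniform rate. For linear finite elements in two dimensions, Reusken [23] proved that the maximum norm contraction number of the standard two-grid method must contain a factor $|\log h|$. The recent paper [24] proves uniform maximum norm contraction of the W-cycle for elements of degree at least two, and reports logarithmic growth for linear elements. The unigrid method of [14] keeps the iterates positive by modifying the corrections. Solvers of cost $n\operatorname{polylog}n$ are known for rough divergence form operators [3], [22] and for directed Laplacians [7], but they are not monotone. Nested dissection has subtraction-free triangular solves, at cost $O(n\log n)$ in two dimensions and $O(n^{4/3})$ in three. We know of no earlier maximum norm contraction at linear cost for rough coefficients, even without positivity.

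Several of our tools have a history. Griebel [13] viewed multilevel methods as one-level iterations for a larger, semidefinite system. Low-rank approximation of local harmonic functions underlies [1] and [3]. Our coarse variables are regeneration states in the sense of Nummelin [21], and (2) is an intertwining relation of the kind studied by Diaconis and Fill [9].

## 2. Auxiliary results

Inequalities between matrices are entrywise, and $\mathbf 1$ is the vector of ones. For a row vector $\mu$ we write $|\mu|=\sum_j|\mu_j|$. A splitting $A=M-N$ is *weak regular* if $M^{-1}\ge O$ and $M^{-1}N\ge O$.

Throughout, $A$ is a nonsingular M-matrix indexed by a set $V$ with $|V|=n\ge2$, and $A\mathbf 1\ge0$. Every nonsingular M-matrix can be brought to this form by a positive column scaling. The maximum norm then becomes one of the weighted norms used in [4].

For $S\subseteq V$, let $R_S$ be the Boolean restriction to $S$ and let $A_S=R_SAR_S^T$. Put
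$$G_S=R_S^TA_S^{-1}R_S,\qquad Q_S=I-G_SA .$$
The matrices $Q_S$ are the factors of the multiplicative Schwarz iteration. We have $G_S\ge O$, $Q_S\ge O$ and $Q_S\mathbf 1\le\mathbf 1$. The rows of $Q_S$ indexed by $S$ are supported in
$$\partial S=\{j\notin S:\ a_{ij}\ne0\text{ for some }i\in S\}.$$
Furthermore,
$$R_SAQ_S=O,\qquad\text{and hence}\qquad Q_{S'}Q_S=Q_S\quad\text{for }S'\subseteq S. \tag{3}$$

**Proposition 2.1.** *Let $P_0\ge O$, let $R_0AP_0$ be nonsingular, and suppose that $Q=I-P_0(R_0AP_0)^{-1}R_0A\ge O$. Then the range of $P_0$ is spanned by coordinate vectors.*

*Proof.* Since $QP_0=O$ and both factors are nonnegative, column $j$ of $Q$ vanishes whenever row $j$ of $P_0$ is nonzero. The corresponding coordinate vectors lie in $\ker Q=\operatorname{range}P_0$, and they span it. ∎

In Sects. 3–6, $V$ carries an integer-valued metric such that $a_{ij}\neq0$ implies $\operatorname{dist}(i,j)\le1$. Closed balls are denoted by $B(v,r)$. We assume that the metric is *doubling*: for every $r>0$, a ball of radius $2r$ contains at most $D$ points at mutual distance at least $r$. By repeated covering, a ball of radius $2^sr$, $s\ge1$, then contains at most $D^s$ such points. Any subset of $\mathbb Z^d$ with the $\ell_1$ distance is doubling, with $D$ depending only on $d$.

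For $r\le r'$, let $W_v(r,r')$ consist of the rows of $Q_{B(v,r')}$ indexed by $B(v,r)$. Its nonzero columns lie in $B(v,r'+1)$. After deleting zero columns from the first factor, (3) gives
$$W_v(r,r')\,W_v(s,s')=W_v(r,s')\qquad\text{if } r'+1\le s\le s'. \tag{4}$$

**Definition 2.2.** $A$ has the *approximation property* with constants $K,m\ge1$ if, for all $v\in V$ and $r\ge1$, there is a matrix $F$ of rank at most $m$ such that $\|W_v(r,Kr)-F\|_\infty\le1/2$.

**Definition 2.3.** A *monotone extension* of $A$ consists of a finite set $\hat V\supseteq V$ and matrices $\Phi,C\in\mathbb R^{\hat V\times V}$, $H\in\mathbb R^{\hat V\times\hat V}$ satisfying (2), such that $\Phi\mathbf 1=\mathbf 1$ and the rows of $\Phi$ indexed by $V$ form the identity. Its *size* is the total number of nonzeros in $\Phi$, $H$ and $C$.

The extension is *local*, with constant $\Lambda\ge1$, if $\hat V$ is partitioned into levels $V_0=V,V_1,\dots,V_L$ and each $k\in\hat V$ has a position $p(k)\in V$, with $p(i)=i$ on $V$, such that:

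1. each ball of radius $2^\ell$ contains the positions of at most $\Lambda$ variables of level $\ell$;
2. if $k\in V_\ell$ and $c_{ki}\ne0$, then $\operatorname{dist}(p(k),i)\le\Lambda2^\ell$;
3. if $k\in V_\ell$ and $h_{kj}\ne0$, then $\operatorname{dist}(p(k),p(j))\le\Lambda2^\ell$ and $j$ has level at most $\ell+1$.

A local extension is *$\theta$-contractive* if $Hw\le\theta w$ for some positive vector $w$ that is constant on each level.

We write $\hat A=I-H$, and denote the rows of $\Phi$ and $C$ by $\phi_k$ and $c_k$. Since $\hat A\mathbf 1=CA\mathbf 1\ge0$, we always have $H\mathbf 1\le\mathbf 1$.

To *relax* a set of variables, with Boolean diagonal matrix $E$, means to perform
$$z\leftarrow z+E(Cb-\hat Az)=(I-E+EH)z+ECb. \tag{5}$$
The second form needs no subtraction. A *cycle* maps $x$ to $z=\Phi x$, performs finitely many relaxations, and returns the components in $V$.

**Lemma 2.4.** *A cycle has the form $x\mapsto Tx+Gb$, with $T\ge O$, $G\ge O$ and $T=I-GA$. If $\rho(T)<1$, then $M=G^{-1}$ defines a weak regular splitting of $A$ with iteration matrix $T$.*

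*Proof.* All coefficients are nonnegative. If $b=Ax$, then every step (5) fixes $\Phi x$, so $T+GA=I$. If $\rho(T)<1$, then $G=(I-T)A^{-1}$ is nonsingular. ∎

## 3. From low rank to positivity

In this section we replace the signed approximation in Definition 2.2 by a nonnegative approximation from below.

Call a nonnegative matrix *$(a,\varepsilon)$-dominated* if there is a row vector $\sigma\ge0$, with $|\sigma|\le a$, such that $|(q-\sigma)_+|\le\varepsilon$ for each of its rows $q$. We say that $A$ has the *domination property* if, for every $\varepsilon\in(0,1)$, there are $K_1,a\ge1$ such that all matrices $W_v(r,K_1r)$, $r\ge1$, are $(a,\varepsilon)$-dominated. The point of the statements below is that their constants do not otherwise depend on $A$ or $n$.

**Lemma 3.1.** *The approximation property implies the domination property, with $K_1$ and $a$ depending only on $K$, $m$ and $\varepsilon$.*

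*Proof.* Choose $t$ with $2^{-t}\le\varepsilon/4$ and put $r_s=(K+1)^sr$. By (4), the product of the matrices $W_s=W_v(r_s,Kr_s)$, $0\le s<t$, is $W_v(r,K_1r)$, where $K_1=K(K+1)^{t-1}$. Write $W_s=F_s+E_s$ with $\operatorname{rank}F_s\le m$ and $\|E_s\|_\infty\le1/2$. Then
$$W_0\cdots W_{t-1}=E_0\cdots E_{t-1}+\sum_{s<t}E_0\cdots E_{s-1}F_sW_{s+1}\cdots W_{t-1}.$$
The first term has norm at most $\varepsilon/4$.

The rows of the sum lie in a ball of radius $2$ in a subspace of $\ell_1$ of dimension at most $tm$. By a volume comparison, they can be divided into at most $a=(1+16/\varepsilon)^{tm}$ classes of diameter at most $\varepsilon/2$. Rows of $W_v(r,K_1r)$ in the same class therefore differ by at most $\varepsilon$. Take for $\sigma$ the sum of one such row from each class. ∎

The next lemma is a quantitative relative of the classical construction of small sets for Markov chains [15].

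**Lemma 3.2.** *Let $W_1,W_2,W_3$ be $(a,\varepsilon)$-dominated matrices with row sums at most one. There are nonnegative row vectors $\nu_1,\dots,\nu_{m_0}$, with $m_0$ depending only on $a$ and $\varepsilon$, such that each row $q$ of $W_1W_2W_3$ satisfies*
$$q\ge\nu_\alpha,\qquad |q-\nu_\alpha|\le4\varepsilon$$
*for some $\alpha$.*

*Proof.* Let $\sigma_s$ dominate $W_s$. Obtain $W_s'$ by replacing each row by its entrywise minimum with $\sigma_s$. Then $W'=W_1'W_2'W_3'\le W_1W_2W_3$, and the difference has maximum norm at most $3\varepsilon$.

Let $\mathcal H_s$ be the Hilbert space of row vectors supported in $\operatorname{supp}\sigma_s$, with $\|\mu\|_{(s)}^2=\sum_j\mu_j^2/\sigma_s(j)$. Each row $\mu$ of $W_s'$ satisfies $\|\mu\|_{(s)}^2\le|\mu|\le1$. The vectors $\sqrt{\sigma_1(j)}\,e_j^T$ form an orthonormal basis of $\mathcal H_1$. Hence the map $\mu\mapsto\mu W_2'$ from $\mathcal H_1$ to $\mathcal H_2$ has squared Hilbert–Schmidt norm at most $|\sigma_1|\le a$.

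Put $\eta=\varepsilon/(3a^{3/2})$. At most $a/\eta^2$ singular values of this map exceed $\eta$. Thus the rows of $W_1'W_2'$ lie within $\eta$ of a ball of radius $\sqrt a$ in a subspace of dimension at most $a/\eta^2$. They can be divided into $m_0(a,\varepsilon)$ classes of diameter at most $3\eta$ in $\mathcal H_2$.

If $\mu$ is the difference of two rows in one class, then $|\mu|\le3\eta\sqrt a$ by the Cauchy–Schwarz inequality. Consequently
$$|(\mu W_3')_j|\le3\eta\sqrt a\;\sigma_3(j)\qquad\text{for every }j.$$
Let $\nu_\alpha$ be the entrywise minimum of the rows of $W'$ in class $\alpha$. Each of these rows exceeds $\nu_\alpha$ by at most $3\eta\sqrt a\,\sigma_3$, a vector of mass at most $\varepsilon$. ∎

**Proposition 3.3.** *Let $A$ have the domination property. There are $K_0$ and $m_0$, depending only on the domination constants for $\varepsilon=1/64$, with the following property. For every $v\in V$ and every integer $r\ge1$ there is a set $S\supseteq B(v,r)$ with*
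$$S\cup\partial S\subseteq B(v,K_0r),\qquad |\partial S|\le|B(v,K_0r)|/r, \tag{6}$$
*and there are at most $m_0$ probability vectors supported in $\partial S$, such that each row of $Q_S$ indexed by $B(v,r)$ has the form*
$$\alpha\phi+\tau,\qquad 0\le\alpha\le1,\quad\tau\ge0,\quad|\tau|\le1/16. \tag{7}$$
*Here $\phi$ is one of these probability vectors, or else the first term is absent. Moreover, $A$ has the approximation property.*

*Proof.* Apply Lemma 3.2 to $W_v(r_s,K_1r_s)$ with $r_s=(K_1+1)^sr$, $s=0,1,2$. Put $K'=K_1(K_1+1)^2$. By (4), each row of $W_v(r,K'r)$ is one of $m_0$ nonnegative vectors plus a nonnegative remainder of mass at most $1/16$. This holds for all real $r\ge1$, and it proves the approximation property.

For integer $r$, the $r$ spheres about $v$ of radii $\lceil K'r\rceil+1,\dots,\lceil K'r\rceil+r$ are disjoint subsets of $B(v,K_0r)$, where $K_0=K'+2$. Choose the one with the fewest points, and let $S$ be the set of points strictly inside it. Then $\partial S$ lies in this sphere, which gives (6).

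Multiply the decomposition of $W_v(r,K'r)$ on the right by $Q_S$, and use (3). Both terms stay nonnegative, their masses do not increase, and their sum is supported in $\partial S$. Normalizing the nonzero vectors $\nu_\alpha Q_S$ gives (7). ∎

## 4. Convergence of the multilevel method

In this section $A$ has the approximation property. All implied constants depend only on $D$, $K$ and $m$.

**Theorem 4.1.** *$A$ has a local monotone extension with $L=\lfloor\log_2n\rfloor$ and $\Lambda=O(1)$ such that:*

*(i) $Hw\le\frac12w$, where $w_k=4^{-\ell}$ for $k\in V_\ell$;*

*(ii) the rows of level $\ell$ contain $O(2^{-\ell}n)$ nonzeros of $\Phi$ and $O(2^{-\ell/2}n)$ nonzeros of $H$;*

*(iii) each column of $C$ has $O(1)$ nonzeros on each level.*

*In particular, $\hat A$ is a nonsingular M-matrix with $O(n)$ nonzeros, and the extension has size $O(n\log n)$.*

*Proof.* *Step 1: one identity for each scale.* For $1\le\ell\le L+1$, choose a maximal set $\mathcal N_\ell$ of points at mutual distance at least $2^\ell$. For each $v\in\mathcal N_\ell$, apply Lemma 3.1 and Proposition 3.3 with $r=2^\ell$. This gives a set $S_v$ and at most $m_0$ probability vectors. These vectors are the rows of a matrix $\Phi_\ell$. They define the variables of level $\ell$, each with its center $v$ as position. Put $\Phi_0=I$.

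By doubling, each point lies in $O(1)$ of the balls $B(v,K_02^\ell)$, $v\in\mathcal N_\ell$. Hence (6) gives
$$\sum_{v\in\mathcal N_\ell}|\partial S_v|=O(2^{-\ell}n). \tag{8}$$
This bounds the number of nonzeros of $\Phi_\ell$, and therefore also $|V_\ell|$. For $\ell=L+1$, (6) forces every $\partial S_v$ to be empty, so that level has no variables.

Assign each $i\in V$ to some $v\in\mathcal N_\ell$ within distance $2^\ell$, and let row $i$ of $G_\ell$ be row $i$ of $G_{S_v}$. Thus $G_\ell$ is a restricted additive Schwarz preconditioner [5]. Collecting the decompositions (7), we obtain
$$I=G_\ell A+P_\ell\Phi_\ell+T_\ell, \tag{9}$$
where
$$G_\ell,P_\ell,T_\ell\ge O,\qquad P_\ell\mathbf 1\le\mathbf 1,\qquad T_\ell\mathbf 1\le\tfrac1{16}\mathbf 1 .$$
The nonzero entries of these three matrices join positions at distance at most $(K_0+1)2^\ell$. By (8), $T_\ell$ has $O(2^{-\ell}n)$ nonzero columns.

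*Step 2: the extension.* Fix $0\le\ell\le L$ and put $J=\lfloor\ell/2\rfloor+1$. We apply (9) to $\Phi_\ell$ at scale $\ell+1$, and then to the successive remainders at the decreasing scales $\ell,\ell-1,\dots,J$. Define
$$X_{\ell+1}=\Phi_\ell,\qquad X_{j-1}=X_jT_j\quad(j=\ell+1,\dots,J).$$
By (9), $X_j=X_jG_jA+X_jP_j\Phi_j+X_{j-1}$. Summation gives
$$\Phi_\ell=\Big(\sum_{j=J}^{\ell+1}X_jG_j\Big)A+\sum_{j=J}^{\ell+1}(X_jP_j)\Phi_j+X_{J-1}\Phi_0 .$$
This is block row $\ell$ of (2), with
$$C_\ell=\sum_{j=J}^{\ell+1}X_jG_j,\qquad H_{\ell j}=X_jP_j\quad(J\le j\le\ell+1),\qquad H_{\ell0}=X_{J-1},$$
and all other blocks zero.

*Step 3: contraction.* The row sums of $H_{\ell j}$, $j\ge J$, are at most $16^{-(\ell+1-j)}$. Those of $H_{\ell0}$ are at most $16^{-\lceil\ell/2\rceil-1}$. Thus, for $k\in V_\ell$,
$$\frac{(Hw)_k}{w_k}\le\sum_{s\ge0}16^{-s}4^{s-1}+4^\ell\,16^{-\lceil\ell/2\rceil-1}\le\frac13+\frac1{16}<\frac12 .$$

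*Step 4: sparsity.* The ranges of the successive factors form a geometric series. Hence all nonzeros in row $k\in V_\ell$ of $H$ or $C$ lie within distance $K_02^\ell+(K_0+1)2^{\ell+2}$ of $p(k)$. A ball of radius $2^\ell$ contains the positions of $O(1)$ variables of level $\ell$. This proves locality.

By doubling, each column of $H$ or $C$ has $O(1)$ nonzeros in the rows of level $\ell$. This is (iii). Finally, the nonzero columns in block row $\ell$ of $H$ are variables of level at least $J$, or nonzero columns of $T_J$. By (8) there are $O(2^{-J}n)$ of them, which proves (ii). ∎

The decreasing scales in Step 2 make the remainder as small as $4^{-\ell}$ without enlarging the supports by more than a constant factor. Stopping at scale $\ell/2$ leaves that remainder on a thin set.

**Theorem 4.2.** *For the extension of Theorem 4.1, the solution of $\hat Az=Cb$ is $\Phi A^{-1}b$. Every multiplicative Schwarz iteration for this system with exact local solves, for any covering of $\hat V$ and any ordering, has an iteration matrix $\hat T\ge O$ with $\hat Tw\le\frac12w$. In particular, $\rho(\hat T)\le1/2$.*

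*Proof.* The first assertion follows from (2). Let $\hat Q\ge O$ be the Schwarz factor of $\hat A$ for a set $S\subseteq\hat V$. Since $\hat Aw\ge0$, we have $\hat Qw\le w$. By (3), on $S$ we have
$$\hat Qw=H\hat Qw\le Hw\le\tfrac12w .$$
Thus, if $0\le u\le w$, then $\hat Qu$ equals $u$ outside $S$ and is at most $w/2$ on $S$. Apply this to the factors in turn, starting from $u=w$. ∎

We now return to the original unknowns. The *multilevel cycle* is the following: for $\ell=L,L-1,\dots,0$, relax the set $V_\ell\cup\dots\cup V_L$ twice.

**Theorem 4.3.** *The multilevel cycle defines a weak regular splitting of $A$ whose iteration matrix satisfies*
$$T\ge O,\qquad\|T\|_\infty\le\tfrac14 .$$
*Forming $Cb$ takes $O(n\log n)$ operations, and each cycle then takes $O(n)$. All these operations are additions or multiplications by nonnegative constants.*

*Proof.* For integers $s$, let $u_s=\min(\mathbf 1,2^sw)$, taken entrywise. From $H\mathbf 1\le\mathbf 1$ and $Hw\le w/2$ we get $Hu_s\le u_{s-1}$.

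Let $E_\ell$ select the levels $\ell,\dots,L$. On the remaining levels, $u_{2\ell}=u_{2\ell-1}=u_{2\ell-2}=\mathbf 1$. Hence
$$(I-E_\ell+E_\ell H)^2u_{2\ell}\le u_{2\ell-2}.$$
We start from $\Phi\mathbf 1=\mathbf 1=u_{2L}$ and end below $u_{-2}$, which equals $1/4$ on $V$. Thus $T\mathbf 1\le\frac14\mathbf 1$, and Lemma 2.4 applies.

By Theorem 4.1, forming $\Phi x$ costs $O(n)$, stage $\ell$ costs $O(2^{-\ell/2}n)$, and $C$ has $O(n\log n)$ nonzeros. ∎

*Remark 4.4.* Since $\hat A$ is an M-matrix, the comparison theorems of [4] on inexact solves, overlap and the number of blocks apply to it unchanged. They now compare methods for a system on which the rate is bounded independently of $n$. Also, since $H\ge O$ and $\rho(H)\le1/2$, the theorem of Chazan and Miranker [6] allows all variables on all levels to be relaxed asynchronously. In the asynchronous two-level method of [12], by contrast, a coarse solve requires new data from every subdomain.

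## 5. Two-level schemes and necessity

We now compare monotone extensions with two-level methods whose coefficients have arbitrary signs. Consider iteration matrices
$$I-(N+P_0Y)A, \tag{10}$$
where $N$ is a smoother, $P_0$ is a prolongation and $Y$ is arbitrary. This form includes the multiplicative scheme $(I-P_0Y'A)(I-NA)$, with $Y=Y'(I-AN)$.

**Theorem 5.1.** *Consider a family of nonsingular M-matrices with nonnegative row sums, each equipped with a metric as in Sect. 2, with a common doubling constant. The following are equivalent, all constants being uniform over the family.*

*(a) The matrices have the approximation property.*

*(b) There are $K$ and $m$ such that, for every $r\ge1$, some matrix (10) has maximum norm at most $1/2$, where $N_{ij}=0$ for $\operatorname{dist}(i,j)>Kr$, and the rows of $P_0$ indexed by any ball of radius $r$ have rank at most $m$.*

*(c) The matrices have local $\theta$-contractive monotone extensions, for some $\theta<1$.*

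*Proof.* Theorem 4.1 shows that (a) implies (c).

Assume (b), denote the matrix (10) by $E$, and put $Q=Q_{B(v,(K+1)r)}$. By (3), the rows of $NAQ$ indexed by $B(v,r)$ vanish. On those rows, therefore,
$$Q=P_0YAQ+EQ .$$
The first term has rank at most $m$, and the second has norm at most $1/2$. This proves (a).

Assume (c), and put $\ell=\lceil\log_2r\rceil$. Let $\xi_t$ be the Markov chain on $\hat V$ with transition matrix $H$, started at $i\in V$. It dies with the probability missing from the current row. After death we put $\phi_{\xi_t}=c_{\xi_t}=0$.

We have $\sum_tH^tw\le w/(1-\theta)$, and $w$ is constant on levels. So a chain started on a given level visits that level at most $1/(1-\theta)$ times in expectation. By the Markov property, the same bound holds for every starting point.

Assign the length $\Lambda2^j$ to a step from level $j$. The chain cannot jump upward over level $\ell$. Hence the expected total length before it reaches that level or dies is at most $\Lambda2^\ell/(1-\theta)$.

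Let $\tau$ be the first time at which the chain is on level $\ell$, is dead, or has accumulated a length greater than $\varrho=2\Lambda2^\ell/(1-\theta)$. This stopping time is bounded. By (2), $\phi_{\xi_t}+\sum_{s<t}c_{\xi_s}A$ is a martingale, and so
$$e_i^T=\mathbb E\Big[\sum_{t<\tau}c_{\xi_t}\Big]A+\mathbb E[\phi_{\xi_\tau};\ \xi_\tau\in V_\ell]+\mathbb E[\phi_{\xi_\tau};\ \xi_\tau\notin V_\ell].$$
By Markov's inequality, the last term has mass at most $1/2$.

Taken over all $i$, these identities read $I=NA+P_0\Phi_\ell+E$ with $\|E\|_\infty\le1/2$. Here $\Phi_\ell$ consists of the rows of $\Phi$ of level $\ell$, and $(P_0)_{ik}$ is the probability that $\xi_\tau=k$. Both $N$ and $P_0$ have range at most $\varrho+\Lambda2^\ell=O(r)$. By locality and doubling, the rows of $P_0$ in a ball of radius $r$ have $O(1)$ nonzero columns. Thus (b) holds with $Y=\Phi_\ell A^{-1}$. ∎

*Remark 5.2.* Condition (b) places no bound on the cost of $Y$, and requires no relation between different scales. It nevertheless implies the monotone cycle of linear cost in Theorem 4.3.

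## 6. Elliptic difference operators

On $\mathbb Z^d$ with the $\ell_1$ distance, consider
$$(\mathcal Au)_i=\sum_{j:\ \operatorname{dist}(i,j)=1}\gamma_{ij}(u_i-u_j),\qquad1\le\gamma_{ij}\le\Gamma .$$
We assume one of two conditions:

- *divergence form:* $\gamma_{ij}=\gamma_{ji}$ for all neighbors $i,j$;
- *nondivergence form:* $\gamma_{i,i+e}=\gamma_{i,i-e}$ for all $i$ and all coordinate vectors $e$.

No regularity of the coefficients is assumed, and $\Gamma$ is any fixed number.

In both cases Harnack's inequality is known. There are $K_H$ and $C_H$, depending only on $d$ and $\Gamma$, such that every $u\ge0$ with $\mathcal Au=0$ on $B(v,K_Hr)$, $r\ge1$, satisfies
$$\max_{B(v,r)}u\le C_H\min_{B(v,r)}u .$$
See Delmotte [8] for the first case, and Kuo and Trudinger [16] and Lawler [17] for the second.

**Theorem 6.1.** *Let $V\subset\mathbb Z^d$ be finite. Let $A$ be the principal submatrix of $\mathcal A$ on $V$ plus any nonnegative diagonal matrix. Then Theorems 4.1–4.3 hold, with constants depending only on $d$ and $\Gamma$.*

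*If subtraction is allowed, $Cb$ can be formed in $O(n+n_\partial\log n)$ operations, where $n_\partial=|\{i\in V:\ i+e_1\notin V\}|$. Hence, when $n_\partial=O(n/\log n)$, a complete step of the iteration with $\|T\|_\infty\le1/4$, including the processing of $b$, costs $O(n)$.*

*Proof.* Let $\mathcal B$ be the ball of radius $K_Hr$ about $v$ in the whole lattice, and put $S=\mathcal B\cap V$. Standard M-matrix comparison gives $A_S^{-1}\le(\mathcal A_{\mathcal B}^{-1})_{SS}$. Therefore
$$(Q_S)_{ij}\le\mathcal Q_{ij}\qquad(i\in S,\ j\in V),$$
where $\mathcal Q$ is the harmonic extension matrix of $\mathcal A$ for $\mathcal B$.

Each column of $\mathcal Q$ is nonnegative and is annihilated by $\mathcal A$ on $\mathcal B$. Thus $\mathcal Q_{ij}\le C_H\mathcal Q_{vj}$ for $i\in B(v,r)$, and $W_v(r,K_Hr)$ is $(C_H,0)$-dominated. Proposition 3.3 now gives the approximation property.

For the second assertion we use marching, as in Bank and Rose [2]. Let $F\subseteq V$ consist of the points with $i+e_1\notin V$, together with the points whose first coordinate lies in two consecutive residue classes modulo $\lceil\log_2n\rceil$. By averaging, these classes can be chosen so that $|F|\le n_\partial+2n/\log_2n$.

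For $i\in V\setminus F$, in order of increasing first coordinate, solve the equation $(Au)_i=b_i$ for $u_{i+e_1}$. Set all other components of $u$ to zero. This costs $O(n)$ operations, and $b-Au$ is supported in $F$. By (2),
$$Cb=\hat A\Phi u+C(b-Au).$$
By Theorem 4.1, the two terms cost $O(n)$ and $O(|F|\log n)$ operations. ∎

*Remark 6.2.* The two residue classes restart the marching recursion after $O(\log n)$ planes. We make no claim about its floating-point stability. The subtraction-free evaluation in Theorem 4.3 does not use it.

## 7. A lower bound

Theorem 5.1 concerns local extensions. We now show that, for general sparse M-matrices, giving up locality does not restore optimal complexity.

We use the graphs of Lubotzky, Phillips and Sarnak [19]. For infinitely many $n$ there is a connected $6$-regular graph on $n$ vertices, of girth at least $\frac23\log_5n$, whose random walk matrix $P$ has all eigenvalues other than the simple eigenvalue $1$ in $[-\frac34,\frac34]$. Put
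$$A=I-(1-\delta)P,\qquad\delta=1/n. \tag{11}$$

**Theorem 7.1.** *There is an absolute constant $c>0$ with the following property. Consider any monotone extension of the matrix (11), of size $\omega n$. Suppose that a cycle relaxes each variable at most $\kappa$ times and satisfies $\|T\|_\infty\le1/2$. Then*
$$\kappa\,\omega^2\ge c\,\frac{n^{1/12}}{\log^2n}.$$
*In particular, the product of $\kappa$ and the size is at least $\sqrt c\;n^{1+1/24}/\log n$.*

*Proof.* We have $\kappa,\omega\ge1$, so we may assume that $n$ is large.

Write the product of the relaxation factors as $(I-E_1\hat A)\cdots(I-E_N\hat A)$. Let $\xi_0$ be uniform on $V$, and let $\xi_s$ evolve by these substochastic matrices. At step $s$, if $E_s$ selects the current variable, that variable *fires*: the chain moves according to $H$, or dies. Otherwise the chain stays where it is. Since $\Phi\mathbf 1=\mathbf 1$ and $\|T\|_\infty\le1/2$, the chain dies with probability at least $1/2$.

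Call $k$ a *hub* if $c_k$ has more than $n/2$ nonzeros. There are at most $2\omega$ hubs. From now on we stop the chain when it reaches a hub. Then
$$\mathbb P(\text{the chain dies or reaches a hub})\ge\tfrac12. \tag{12}$$
We shall show that both events are unlikely when $\kappa\omega^2$ is small.

*Step 1: an energy estimate.* (Energy arguments are used in a similar way for toppling processes in [10].) List, in order of increasing $s$, the pairs $(s,k)$ such that $E_s$ selects $k$ and $k$ is not a hub. For the $\alpha$th pair put $\Delta_\alpha=\mathbb P(\xi_{s-1}=k)\,c_k$. Let $g_\alpha=\sum_{\beta\le\alpha}\Delta_\beta$, and let $g$ be the full sum.

A firing replaces $\phi_k$ by $\sum_jh_{kj}\phi_j=\phi_k-c_kA$. Hence $\mathbf 1^T/n-g_\alpha A$ is a nonnegative combination of rows of $\Phi$, and
$$g_\alpha A\le\mathbf 1^T/n. \tag{13}$$
Since $A$ is symmetric, it follows that
$$\tfrac12gAg^T+\tfrac12\sum_\alpha\Delta_\alpha A\Delta_\alpha^T=\sum_\alpha g_\alpha A\Delta_\alpha^T\le|g|/n .$$

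If $\Delta\ge0$ has at most $n/2$ nonzeros, then
$$\Delta P\Delta^T\le\tfrac34\|\Delta\|_2^2+\frac{|\Delta|^2}{4n}\le\tfrac78\|\Delta\|_2^2 .$$
As $A$ is positive definite, we obtain $\sum_\alpha\|\Delta_\alpha\|_2^2\le16|g|/n$. The vectors $\Delta_\alpha$ have at most $\kappa\omega n$ nonzeros in total. The Cauchy–Schwarz inequality therefore gives $|g|\le16\kappa\omega$.

Put $s_0=\lceil\log_{4/3}n\rceil$ and $t=s_0+32\kappa\omega$. The entries of $P^{s_0}$ are at most $2/n$. By (13), $g\le\mathbf 1^T/n+gP$, and iteration gives
$$\mathbf 1^T/n+gP\le s_0\mathbf 1^T/n+gP^{s_0}\le(t/n)\mathbf 1^T. \tag{14}$$
The stopped chain dies with probability $gA\mathbf 1=\delta|g|\le t/n$.

*Step 2: a hidden random walk.* We couple the chain with a walker on the graph, using the intertwining construction of [9] and the local stopping rule of [18]. The walker starts at $\xi_0$. Put $\nu_k=\sum_jh_{kj}\phi_j$. By (2),
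$$\phi_k+(1-\delta)c_kP=c_k+\nu_k. \tag{15}$$

When $k$ fires, a walker at $y$ attempts a move with probability $c_k(y)/(c_k(y)+\nu_k(y))$, where $0/0=0$, and otherwise pauses. An attempt kills the walker and the chain with probability $\delta$. Otherwise it takes the walker to a uniformly chosen neighbor, where the rule is repeated. When the walker pauses at $y$, the next variable is $j$ with probability $h_{kj}\phi_j(y)/\nu_k(y)$.

Suppose that the walker has law $\phi_k$ when $k$ fires. The expected numbers of decisions made at the vertices satisfy a linear balance equation. Its solution is unique because $\delta>0$, and by (15) that solution is $c_k+\nu_k$. So the expected numbers of attempts are given by $c_k$, and the next pair (variable, position) is $(j,y)$ with probability $h_{kj}\phi_j(y)$.

By induction, $\xi$ has the correct law, and given a *history* $\mathbf h=(\xi_0,\dots,\xi_s)$ ending in $k$, the walker has law $\phi_k$. Counting the start and all arrivals, (14) shows that
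$$\mathbb E[\text{number of visits to }y]\le t/n\qquad(y\in V). \tag{16}$$

Lift the walk to the universal cover $\mathcal T$, the $6$-regular tree, starting from a fixed lift of $\xi_0$. Let $\mu_{\mathbf h}$ be the conditional law of the lifted position given $\mathbf h$. It projects to $\phi_k$. We shall use the elementary fact that simple random walk on $\mathcal T$ hits a given vertex at distance $j$ with probability $5^{-j}$.

*Step 3: centers.* Put $R=\lceil\frac16\log_5n\rceil-1$, so that the girth exceeds $4R$. If some ball of radius $R$ in the graph has $\phi_k$-mass at least $0.9$, fix such a ball $X_k$. It is a tree. Fix a vertex $o_k\in X_k$ such that every component of $X_k\setminus\{o_k\}$ has $\phi_k$-mass at most $1/2$.

Suppose that $\mathbf h$ ends in $k$, and that $\mu_{\mathbf h}(B_{\mathbf h})\ge0.9$ for a ball $B_{\mathbf h}\subset\mathcal T$ of radius $R$. Then $X_k$ is defined. By the girth bound, exactly one lift of $X_k$ meets $B_{\mathbf h}$, and that lift has $\mu_{\mathbf h}$-mass at least $0.8$. Let the *center* $o_{\mathbf h}$ be the copy of $o_k$ in it.

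Every component of $\mathcal T\setminus\{o_{\mathbf h}\}$ has $\mu_{\mathbf h}$-mass at most $0.5+0.2=0.7$. It follows that $o_{\mathbf h}\in B_{\mathbf h}$. It also follows, since the starting point is determined by $\mathbf h$, that
$$\mathbb P(\text{the walker has visited }o_{\mathbf h}\mid\mathbf h)\ge0.3. \tag{17}$$

We define *active* histories recursively.

- Each initial history is active, with $B_{\mathbf h}$ the ball of radius $R$ about the starting point.
- During the step that follows an active history $\mathbf h$, the walker is declared *lost* if it is at any moment farther than $R$ from $o_{\mathbf h}$. The start and the end of the step are included.
- A surviving one-step continuation $\mathbf h'$ of an active history $\mathbf h$ is active if the conditional probability of having been lost, given $\mathbf h'$, is at most $0.1$. We then take for $B_{\mathbf h'}$ the ball of radius $R$ about $o_{\mathbf h}$. It has $\mu_{\mathbf h'}$-mass at least $0.9$.

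The shortest inactive histories are disjoint events. Therefore
$$\mathbb P(\text{a surviving inactive history occurs})\le10\,\mathbb P(\text{the walker is lost}). \tag{18}$$
In the same way, (17) gives, for a fixed starting point, a fixed variable $k$ and a fixed lift $o$ of $o_k$,
$$\mathbb P(\text{an active history ending in }k\text{ with center }o\text{ occurs})\le\tfrac{10}3\,\mathbb P(o\text{ is visited}). \tag{19}$$
Sum (19) over the lifts and the hubs, average over the starting point, and use (16). This shows that a hub is reached by an active history with probability at most $\frac{20}3\,\omega t/n$.

*Step 4: the walker is rarely lost.* Suppose that the walker is first lost in the step after an active history $\mathbf h$ ending in $k$. At the start of that step it lies in $B_{\mathbf h}$, and hence within $2R$ of $o_{\mathbf h}$. Either it is already farther than $R$ from $o_{\mathbf h}$, or it later moves from a vertex at distance exactly $R$. In both cases it visits a vertex $u$ with
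$$R\le\operatorname{dist}(o_{\mathbf h},u)\le2R$$
whose projection $y$ lies in $\operatorname{supp}\phi_k\cup\operatorname{supp}c_k$. There are at most $\omega n$ such pairs $(k,y)$.

Fix one pair. By the girth bound, there is at most one nonbacktracking path of length at most $2R$ from $o_k$ to $y$. The geodesic from $o_{\mathbf h}$ to $u$ is a lift of this path.

Fix also the starting point and the lift, with endpoints $o$ and $u$. Let $v$ be the vertex of the lift nearest to the starting point. The walker can reach either endpoint only through $v$, and one endpoint is at distance at least $R/2$ from $v$. By (19), the probability of being lost in this particular way is at most
$$\tfrac{10}3\min\{\mathbb P(o\text{ is visited}),\ \mathbb P(u\text{ is visited})\}\le\tfrac{10}3\,5^{-R/2}\,\mathbb P(v\text{ is visited}).$$

Bound the last probability by the sum of the visiting probabilities of all vertices of the lift. There are at most $2R+1$ of them. Distinct lifts of the path have distinct $j$th vertices, for each $j$. Hence we may sum over the lifts, average over the starting point and use (16). Summing finally over the pairs $(k,y)$, we obtain
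$$\mathbb P(\text{the walker is lost})\le\tfrac{10}3(2R+1)\,5^{-R/2}\,\omega t .$$

Combining this with (12), (18) and the bounds of Steps 1 and 3 gives
$$\frac12\le\frac tn+\frac{20}3\,\frac{\omega t}n+\frac{100}3(2R+1)\,5^{-R/2}\,\omega t .$$
Here $t=O(\kappa\omega\log n)$, $R=O(\log n)$ and $5^{R/2}\ge n^{1/12}/\sqrt5$. The theorem follows. ∎

*Remark 7.2.* Theorem 7.1 concerns monotone extensions with explicitly stored matrices. It is not a lower bound for all weak regular splittings. Let $\Pi=\mathbf 1\mathbf 1^T/n$ and $s=\lceil\log_{4/3}4n\rceil$. For the matrix (11), the choice
$$M^{-1}=\sum_{j<s}(1-\delta)^jP^j+\frac{3(1-\delta)^s}{4\delta}\,\Pi$$
gives $T=(1-\delta)^s(P^s-\frac34\Pi)\ge O$ and $\|T\|_\infty\le1/4$, at cost $O(n\log n)$ per step. This method forms the residual $b-Ax$, and the nonnegativity of $T$ arises through cancellation. By Theorem 7.1, no monotone extension of comparable cost can replace it.
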